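\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\kv}{\mathbf{k}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\tq}{\widetilde{\mathbf{q}}}
\newcommand{\hq}{\widehat{\mathbf{q}}}
\newcommand{\tk}{\widetilde{\mathbf{k}}}
\newcommand{\tv}{\widetilde{\mathbf{v}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\TV}{\mathrm{TV}}

\title{One Dimension Short: Tight Bounds on Recovering\\ Attention from a Low-Rank Key Cache}
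\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank compression of the Key--Value (KV) cache shortens the keys that attention compares with each query. Known guarantees describe the error inside the compressed layer. They leave open whether the rest of a retrained network can make up for it. We determine the worst-case cost of doing so. For every $d\ge3$ and any fixed numbers of layers $L$ and heads $H$, we construct contexts of length $T$, with $O(\log T)$-bit entries, from which one head with $d$-dimensional keys retrieves a bit. A decoder with keys of dimension $d-1$ and polylogarithmic precision does little better than guessing, unless its values have width $T^{1/L}$ up to logarithmic factors. The bound is unconditional. It allows arbitrary feed-forward layers and any cache of polynomial length. It is also tight: at this width, keys of dimension $2$ suffice to simulate every softmax head. The same proof gives an optimal cell-probe lower bound for planar point location.
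\end{abstract}

\section{Introduction}

A transformer generates text by comparing each new query with the keys of all earlier tokens. These keys and their values are kept in the KV cache, whose size limits the usable context length. A common remedy is to project the keys to a smaller dimension \citep{saxena,palu}. KQ-SVD \citep{kqsvd} finds, in closed form, the projection that best preserves the query--key inner products in Frobenius norm.

What matters in the end is the output of the model. A compressed head is surrounded by other heads, feed-forward layers and later attention layers, all of which can be retrained. The discarded coordinates could be handed to other heads, or stored in the values and examined later. It is therefore not clear that a smaller key dimension limits what a network can do. \citet{amsel} proved that it does for one layer. They also showed that depth helps on very short contexts, and conjectured that no fixed low-rank network performs nearest-neighbor retrieval at all context lengths.

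In this work, we answer this question for decoding from a KV cache. Removing a single key dimension forces either polynomial width or growing depth, and we find the exact exponent of the trade-off. Our contributions are the following.
\begin{itemize}
\item We prove that an $L$-layer decoder with keys of dimension $d-1$ needs values of width about $T^{1/L}$ to imitate one head of dimension $d$ (Theorem~\ref{thm:main}). This holds even if the cache contains all the original keys.
\item We give a matching construction with keys of dimension $2$ (Theorem~\ref{thm:upper}). Hence all key dimensions from $2$ to $d-1$ have the same worst-case cost, up to logarithmic factors.
\item We deduce that the $O(\log T/\log\log T)$ query time of \citet{chan} for planar point location is optimal as a function of $T$ (Corollary~\ref{cor:pl}).
\end{itemize}

\section{Related Works}

\paragraph{Compression of the KV cache.}
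Eigen Attention \citep{saxena}, Palu \citep{palu} and KQ-SVD \citep{kqsvd} minimize quadratic errors before the softmax. BELT \citep{belt} minimizes a quadratic surrogate of the error after it. Another line of work bounds the number of bits or tokens that a cache must keep \citep{haris,liberty,streaming,risk}. Such bounds do not apply to our question, since our caches may be larger than the context.

\paragraph{Rank and depth in attention.}
\citet{bhojanapalli} showed that the head dimension restricts the attention matrices of one head. The closest work to ours is that of \citet{amsel}, who showed that one layer may need exponentially many low-rank heads to replace a full-rank one. Their conjecture on depth asks for the nearest point itself and is not stated for cached decoding. Our theorem is its counterpart for KV caches, and does not settle the literal statement. Communication arguments give lower bounds for one layer \citep{sanford} and for deep decoders \citep{cpw}, but they do not distinguish between key dimensions. The limits on subquadratic architectures of \citet{almanyu} rely on a complexity conjecture.

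\paragraph{Geometric searching.}
We use the partition theorem of \citet{matousek} and the multi-level partition trees built from it. Playing such decompositions against a Fourier estimate is a theme of discrepancy theory \citep{chazelle}. \citet{hatami} showed that low-dimensional halfspace tests can be hard for ordinary communication protocols, whereas our protocols may themselves perform halfspace tests in one dimension less. Our induction over layers is a form of round elimination \citep{mnsw}. We treat the softmax by discarding small weights and expanding the others, following \citet{almansong} and \citet{gupta}. The upper bound adapts the sampling method of \citet{clarkson}.

\paragraph{Positioning of this work.}
To our knowledge, Theorem~\ref{thm:main} is the first unconditional separation between key dimensions that holds at every constant depth with unrestricted feed-forward layers. Its main new ingredient is Lemma~\ref{lem:key}.

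\section{Preliminary}

\subsection{Notations}
Vectors and matrices are bold. The dimension $d\ge3$ is fixed, and $n=d-2$. The letter $C$ and the constants in $O(\cdot)$ depend only on $d$ unless stated otherwise, and $C$ may change from line to line. A \emph{$p$-bit number} is a multiple of $2^{-p}$ in $[-2^p,2^p]$. Total variation distance is written $\TV$.

For an affine function $\ell(\xv)=\ip{\av}{\xv}+a_0$ on $[0,1]^n$, let $\mu_\ell$ be the law of $(\xv,\ell(\xv))$ for uniform $\xv$. Inequalities between affine functions are meant on all of $[0,1]^n$. The \emph{density} of a random $\ell$ is that of its coefficient vector $(\av,a_0)$. An \emph{$S$-polyhedron} is an intersection of at most $S$ open or closed halfspaces of $\R^n$.

\subsection{Background}
A context consists of keys $\kv_1,\dots,\kv_T\in\R^d$ and values $v_1,\dots,v_T$. On a query $\qv$, a head returns
\[
\mathrm{Att}(\qv)=\frac{\sum_j e^{\ip{\qv}{\kv_j}}v_j}{\sum_j e^{\ip{\qv}{\kv_j}}},
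\]
where the factor $1/\sqrt d$ is absorbed in $\qv$. In a \emph{$b$-bit instance}, the keys and the query have integer entries in $[-2^b,2^b]$, and $v_j\in\{-1,1\}$. It is a \emph{retrieval instance} if one logit $\ip{\qv}{\kv_J}$ exceeds all the others by at least $T$. Its \emph{answer} is $v_J$. Since $|\mathrm{Att}(\qv)-v_J|\le2Te^{-T}$, one head of dimension $d$ finds the answer.

\subsection{Decoding from a compressed cache}
KQ-SVD replaces $\ip{\qv}{\kv_j}$ by $\ip{\mathbf B^\top\qv}{\mathbf A^\top\kv_j}$ with $\mathbf A,\mathbf B\in\R^{d\times R}$. We keep only the restriction that logits are inner products in $\R^R$.

\begin{definition}\label{def:decoder}
A \emph{decoder} with $L$ layers, $H$ heads per layer, key dimension $R$, value width $m$, cache length $s$ and precision $p$ works as follows.
\begin{enumerate}
\item An arbitrary function of the context produces, for each layer and head, a nonempty list of at most $s$ pairs $(\tk_j,\tv_j)\in\R^R\times\R^m$ with $p$-bit entries.
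\item The query $\qv$ arrives and the layers run in order. For each head, an arbitrary function of $\qv$ and of the outputs of earlier layers produces a vector $\tq\in\R^R$ and finitely many extra pairs, all with $p$-bit entries. The head averages the values of the cached and extra pairs, with weights proportional to $e^{\ip{\tq}{\tk_j}}$. Each coordinate $o$ of the average is output as $2^{-p}\lfloor2^po+\zeta\rfloor$, with an independent uniform $\zeta\in[0,1)$.
\item The result is an arbitrary function of $\qv$ and of all head outputs.
\end{enumerate}
\end{definition}

Step 1 covers any prefill computation, including an uncompressed one, followed by any linear or nonlinear compression. The arbitrary functions cover feed-forward layers, normalization and residual connections. The extra pairs let a token attend to itself and to tokens generated after the context. Thus $c$ decoding steps of an $L$-layer model form a decoder with $cL$ layers. Stochastic rounding models finite precision. Any network that tolerates errors of size $2^{-p}$ in its head outputs remains correct under it.

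\section{Methodology}

\subsection{Motivation}
A network with short keys can use its heads as lookup tables and search the context as it would a tree. The next theorem, proved in Appendix~\ref{app:upper}, gives the cost of this strategy.

\begin{theorem}\label{thm:upper}
Let $1\le L\le\log_2T\le b$. There is a decoder with $L$ layers, one head per layer, key dimension $2$, cache length $T^{C}$, precision $O(b)$ and value width
\[
m=O\big(T^{1/L}\log T+b^{d+1}\big)
\]
that computes $\mathrm{Att}(\qv)$ within $2^{-b}$ on every $b$-bit instance.
\end{theorem}

This construction makes almost no use of the geometry of attention, so one might expect keys of dimension $d-1$ to do much better. We show that they do not.

\subsection{Proposed Construction}\label{sec:construction}
The hard context is a nested family of hyperplanes in $\R^{n+1}$. A hyperplane stands for a thin bundle of hyperplanes, each of which stands for a much thinner bundle, and so on.

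Fix integers $B\ge2$ and $L\ge1$, and let $0<\varepsilon\le1/(6B)$. Take a tree with levels $0,\dots,L+1$. Nodes at levels $0,\dots,L-1$ have $B$ children and nodes at level $L$ have two, so there are $T=2B^L$ leaves. For each node $u$, draw an affine function $g_u$ with $n+1$ coefficients uniform in $[0,1/(n+1)]$, all independently. If $u$ is child number $j\in\{0,\dots,B-1\}$ of its parent, with $j=0$ for the root, set
\[
\eta_u=\frac{3j+g_u}{3B},\qquad \ell_u=\sum_{i=0}^t\varepsilon^i\eta_{u_i},
\]
where $u_0,\dots,u_t=u$ is the path from the root. Then $0\le\eta_u\le1$, and $\eta_u$ has density at most $\Lambda=(3B(n+1))^{n+1}$.

Let $\ell_u^-$ be the function of the parent of $u$, or $0$ if $u$ is the root. If $u'$ is $u$ or a descendant of $u$, then
\begin{equation}\label{eq:zoom}
\varepsilon^{-t}(\ell_{u'}-\ell_u^-)=\eta_u+e,\qquad 0\le e\le2\varepsilon,\qquad \frac{3j}{3B}\le\eta_u+e\le\frac{3j+2}{3B}<1,
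\end{equation}
where the affine function $e$ depends only on strict descendants of $u$. Number the leaves from left to right and write $\ell_1,\dots,\ell_T$ for their functions. By \eqref{eq:zoom},
\[
\ell_{i+1}-\ell_i\ge\varepsilon^{L+1}/(3B)\ge2\Delta,\qquad\text{where }\Delta=\varepsilon^{L+2}.
\]

\textbf{Query and values.} Choose a uniform leaf $J$, draw $\yv=(\xv,z)\sim\mu_{\ell_J}$, and let $\qv^0=(\xv,z,1)\in[0,1]^d$. A leaf has value $1$ if it is a first child and $-1$ otherwise.

\textbf{Keys.} Let $\cv_i\in[-1,1]^d$ be the coefficient vector of $z-\frac12(\ell_i+\ell_{i+1})(\xv)$, and let $\kv_j^0=\sum_{i<j}\cv_i$. We have $\ip{\qv^0}{\cv_i}\ge\Delta$ for $i<J$ and $\ip{\qv^0}{\cv_i}\le-\Delta$ for $i\ge J$. So $J$ maximizes $\ip{\qv^0}{\kv^0_j}$, with margin $\Delta$.

\textbf{Rounding.} Put $Z=\lceil8dT/\Delta\rceil$, $\qv=\lfloor Z\qv^0\rfloor$ and $\kv_j=\lfloor Z\kv_j^0\rfloor$. Each logit is within $3dZT$ of $Z^2\ip{\qv^0}{\kv_j^0}$, so the margin is at least $Z^2\Delta-6dZT\ge T$. We obtain a $b$-bit retrieval instance with answer $v_J$ and
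\begin{equation}\label{eq:bits}
b=O\big(L\log(1/\varepsilon)\big).
\end{equation}

\subsection{The cost of one key dimension}

\begin{theorem}\label{thm:main}
Let $d\ge3$, $L,H\ge1$, $B\ge2$, $T=2B^L$ and $s\ge T$. There is a distribution on $b$-bit retrieval instances of length $T$ and dimension $d$, with $b\le CL^2H\log s$, that has the following property. Every decoder with $L$ layers, $H$ heads per layer, key dimension $R\le d-1$, value width $m$, cache length $s$ and precision $p\ge\log_2s$ returns the answer with probability at most
\[
\frac12+C\,\frac{L^2Hm\,p^{d+1}}{T^{1/L}}.
\]
\end{theorem}

The proof occupies Section~\ref{sec:analysis}. We first note three consequences.

\textbf{Fixed architecture.} Fix $L$ and $H$. Take $s$ to be the polynomial of Theorem~\ref{thm:upper}, and then take $b$ and $p$ to be large enough multiples of $\log T$. By Theorems~\ref{thm:upper} and~\ref{thm:main}, the least value width that answers every $b$-bit retrieval instance with probability $2/3$ is
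\[
m=\begin{cases}1&\text{if }R\ge d,\\ T^{1/L}(\log T)^{\pm O(1)}&\text{if }2\le R\le d-1.\end{cases}
\]

\textbf{Depth.} If $H$, $m$ and $p$ are polylogarithmic and $s$ is polynomial, then $R<d$ requires $\Omega(\log T/\log\log T)$ layers on contexts of length up to $T$ with polylogarithmic $b$.

\textbf{Many heads.} The distribution built for $H=B$ also works for fewer heads, and the bound is trivial for more. So one distribution, with longer entries, serves for every number of heads.

\section{Theoretical analysis}\label{sec:analysis}

We first show that halfspace tests in $\R^n$ cannot tell a random hyperplane of $\R^{n+1}$ from a nearby one, however the points are embedded. We deduce that a search based on such tests descends one level of the tree per round. Finally, we simulate softmax heads by such tests.

\subsection{Comparing nearby hyperplanes}

Let $\Omega=[0,1]^{n+1}$. Let $\Phi=(\phi_1,\dots,\phi_N)$ be measurable maps from $\Omega$ to $\R^n$, each with finitely many values, and let $S\ge2$. A \emph{$\Phi$-range} is a set $W=\bigcap_k\phi_k^{-1}(\Pi_k)$, where the $\Pi_k$ are $S$-polyhedra. There are finitely many such sets. Define
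\[
\dist_\Phi(\ell,\ell')=\max_W|\mu_\ell(W)-\mu_{\ell'}(W)|.
\]
In the next lemma the maps are fixed in advance, but the polyhedra may depend on $\ell$ and $\ell'$.

\begin{lemma}\label{lem:key}
Let $\ell,\ell'$ be random affine functions with values in $[0,1]$, each of density at most $\Lambda\ge1$. Suppose that $|\ell-\ell'|\le2\varepsilon$ always, where $0<\varepsilon<1$. Then
\[
\E\,\dist_\Phi(\ell,\ell')\le\sqrt\Lambda\,S^{CN}\,\varepsilon^{1/(4n(n+1))}.
\]
\end{lemma}

We use the partition theorem of \citet{matousek} in the following form. There is $C_0=C_0(n)\ge1$ with this property. For every integer $\beta\ge2$, every finite set $Y$ with $|Y|\ge2\beta$ and every $\phi:Y\to\R^n$, the set $Y$ can be partitioned into at most $\beta$ classes, of sizes between $|Y|/\beta$ and $3|Y|/\beta$, so that the preimage of any halfspace splits at most $C_0\beta^{1-1/n}$ classes. Here a class is \emph{split} by a set if it has points both inside and outside it.

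For $n=1$ this follows by sorting. The usual statement assumes that $\phi$ is injective. This is no loss: each subset cut out by a halfspace is also cut out by one whose boundary avoids $\phi(Y)$, so it survives a small perturbation of $\phi$.

\begin{proof}
\emph{Step 1: smoothing.} Fix a real even Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. For $\sigma>0$ let $\chi_\sigma(z)=\chi(z/\sigma)/\sigma$. For measurable $E\subseteq\Omega$ put
\[
\bar\mu_\ell(E)=\int_E\chi_\sigma(\ell(\xv)-z)\,d\xv\,dz,\qquad D_\ell(E)=\mu_\ell(E)-\bar\mu_\ell(E).
\]
Since $\chi$ is bounded and $\chi'$ is integrable,
\begin{equation}\label{eq:smooth}
|\bar\mu_\ell(E)|\le C\,\vol(E)/\sigma,\qquad|\bar\mu_\ell(E)-\bar\mu_{\ell'}(E)|\le C\varepsilon/\sigma.
\end{equation}
Let $f=1_E-1_E*\chi_\sigma$, with convolution in $z$, so that $D_\ell(E)=\int f(\xv,\ip{\av}{\xv}+a_0)\,d\xv$. Let $\widehat f(\xv,\xi)$ be the Fourier transform of $f$ in $z$. It vanishes for $|\xi|\le1/\sigma$, and $\|\widehat f\|_2^2\le\vol(E)$. Plancherel's theorem, first in $a_0\in\R$ and then in $\av\in\R^n$, gives
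\begin{align*}
\iint D_\ell(E)^2\,da_0\,d\av
&=\iint\Big|\int\widehat f(\xv,\xi)\,e^{2\pi i\xi\ip{\av}{\xv}}\,d\xv\Big|^2d\av\,d\xi\\
&=\iint|\xi|^{-n}|\widehat f(\xv,\xi)|^2\,d\xv\,d\xi\le\sigma^n\vol(E).
\end{align*}
By the bound on the density,
\begin{equation}\label{eq:radon}
\E\,D_\ell(E)^2\le\Lambda\sigma^n\vol(E).
\end{equation}

\emph{Step 2: a fixed family of sets.} Put $\theta=1/(2n(n+1))$ and $\beta=\lceil(6C_0S)^{1/\theta}\rceil$. Let $h\ge0$ be the largest integer with $M:=\beta^h\le1/\varepsilon$. Then
\begin{equation}\label{eq:beta}
(6C_0S)^h\le M^\theta.
\end{equation}
Cut $\Omega$ into a finite collection $Y$ of measurable pieces on which all the maps are constant, with $|Y|\ge2M$ and each piece of volume at most $2/|Y|$. This is possible because $\Phi$ has finitely many level sets, each of which can be subdivided at will.

For each word $k_1\le\dots\le k_i$ over $\{1,\dots,N\}$ of length $i\le h$, define a partition of $Y$ as follows. Apply the partition theorem with $\phi_{k_1}$, then apply it inside each class with $\phi_{k_2}$, and so on. Use the same choices for words with a common prefix. Every class that we subdivide has at least $|Y|/\beta^{h-1}\ge2\beta$ pieces, as required. Let $\mathcal F$ be the family of all classes of all these partitions, viewed as subsets of $\Omega$. There are $\binom{h+N}{N}$ words, so
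\begin{equation}\label{eq:total}
\sum_{E\in\mathcal F}\vol(E)\le2^{h+N}.
\end{equation}
A class at depth $h$ has volume at most $2\cdot3^h/M$.

\emph{Step 3: decomposing a range.} Let $W=\bigcap_k\phi_k^{-1}(\Pi_k)$. Start with the set $\Omega$ and index $1$. A set with index $k\le N$ at depth less than $h$ is replaced by its classes for $\phi_k$, as follows.
\begin{itemize}
\item Classes disjoint from $\phi_k^{-1}(\Pi_k)$ are discarded.
\item Classes split by it keep the index $k$. There are at most $C_0S\beta^{1-1/n}$ of them, since each is split by one of the halfspaces of $\Pi_k$.
\item Classes contained in it advance to the index $k+1$. There are at most $\beta$ of them.
\end{itemize}
The process ends with disjoint members of $\mathcal F$ that cover $W$. Those with index $N+1$ lie inside $W$, and the others have depth $h$. A final set is reached by one of fewer than $2^{h+1}$ sequences of keep and advance moves, with at most $N$ advances. Hence the number of final sets is at most
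\[
\Gamma=2\beta^N(2C_0S)^hM^{1-1/n}.
\]
A final set $E$ inside $W$ contributes $D_\ell(E)$ to $D_\ell(W)$. For any other final set, \eqref{eq:smooth} gives
\[
|D_\ell(E\cap W)|\le\mu_\ell(E)+C\,\vol(E)/\sigma\le|D_\ell(E)|+2C\,\vol(E)/\sigma.
\]
By the Cauchy--Schwarz inequality, for all $W$ at once,
\[
|D_\ell(W)|\le\Big(\Gamma\sum_{E\in\mathcal F}D_\ell(E)^2\Big)^{1/2}+\frac{C\,\Gamma\,3^h}{M\sigma}.
\]

\emph{Step 4: choice of scale.} Taking expectations and using \eqref{eq:radon}, \eqref{eq:beta} and \eqref{eq:total},
\[
\E\max_W|D_\ell(W)|\le\Big(2\Lambda(2\beta)^N\sigma^nM^{1-1/n+\theta}\Big)^{1/2}+C\beta^N\sigma^{-1}M^{-1/n+\theta}.
\]
Choose $\sigma=M^{-1/(n+1)}$. Since $\frac1n-\frac1{n+1}=2\theta$, both $\sigma^nM^{1-1/n+\theta}$ and $\sigma^{-1}M^{-1/n+\theta}$ equal $M^{-\theta}$, which is at most $(\beta\varepsilon)^\theta$. The same bound holds for $\ell'$. Finally $\sigma\ge\varepsilon^{1/2}$, so the second bound in \eqref{eq:smooth} is at most $C\varepsilon^{1/2}$. The triangle inequality gives
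\[
\E\,\dist_\Phi(\ell,\ell')\le C\sqrt\Lambda\,(2\beta)^{N+1}\varepsilon^{\theta/2},
\]
and $\beta\le S^C$ completes the proof.
\end{proof}

The missing dimension is used in Step 4. For maps into $\R^{n+1}$, the exponent $1/n$ of the partition theorem would become $1/(n+1)$ and the gain would vanish.

\subsection{One level per round}

\begin{definition}
A \emph{geometric protocol} with parameters $(L,P,S,w)$ is run between a reader, who knows the query, and a store, which knows the context. It has $L$ rounds. In each round:
\begin{enumerate}
\item The reader computes $P$ points of $\R^n$ from the query and the earlier replies.
\item For each point in turn, the store chooses a partition of $\R^n$ into at most $S$ cells, each an $S$-polyhedron. It then learns which cell contains the point. We call this cell the \emph{outcome}.
\item The store sends a reply of $w\ge1$ bits.
\end{enumerate}
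The partitions and replies are arbitrary functions of the context and of all outcomes so far. At the end, the reader computes a sign from the query and the replies.
\end{definition}

\begin{theorem}\label{thm:protocol}
Let $S\ge2$, $N=PL+1$ and $\varepsilon\le(BS^N)^{-C}$, for a large enough $C$. On the distribution of Section~\ref{sec:construction}, every geometric protocol with parameters $(L,P,S,w)$ returns the answer with probability at most $\frac12+4L^2w/B$.
\end{theorem}

\begin{proof}
Regard the final sign as the outcome of an extra round $L+1$, with one point and two cells. A string $\rho$ of $t\le L$ replies determines the maps $\Phi_\rho$ that the reader applies to $\yv$ in rounds $1,\dots,t+1$. There are at most $N$ of them, and they do not depend on the context. They factor through the rounded query, so they are measurable and have finitely many values. Extend them by a constant outside $\Omega$. Let $\gamma$ be the bound of Lemma~\ref{lem:key}, with $\Lambda$ as in Section~\ref{sec:construction}. The assumption on $\varepsilon$ ensures
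\[
\sqrt\gamma\le1/(2BS^N).
\]

\emph{Few children are bad.} Let $u$ be a node at level $t\le L$, and let $\rho$ consist of $t$ replies. Call $u$ \emph{bad for $\rho$} if the average of $\dist_{\Phi_\rho}(\ell_u,\ell_{u'})$ over the leaves $u'$ below $u$ exceeds $\sqrt\gamma$.

Condition on the functions drawn at the strict ancestors of $u$, and change coordinates by $z\mapsto\varepsilon^{-t}(z-\ell_u^-(\xv))$. The maps $\Phi_\rho$ become other fixed maps. By \eqref{eq:zoom}, $\ell_u$ and $\ell_{u'}$ become $\eta_u$ and $\eta_u+e$. Both have density at most $\Lambda$, because $e$ is independent of $\eta_u$. Lemma~\ref{lem:key} and Markov's inequality show that $u$ is bad for $\rho$ with conditional probability at most $\sqrt\gamma$.

For $1\le t\le L$, fix a node at level $t-1$, and let $X_\rho$ count its children that are bad for $\rho$. Under the same conditioning, the $B$ events are independent, since they involve disjoint subtrees. Thus $\E\,2^{X_\rho}\le(1+\sqrt\gamma)^B\le2$. There are $2^{tw}$ strings $\rho$, so Jensen's inequality gives
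\begin{equation}\label{eq:bad}
\E\max_\rho X_\rho\le\log_2\sum_\rho\E\,2^{X_\rho}\le tw+1.
\end{equation}

\emph{Induction over rounds.} For a fixed context, let $\pi_t^u$ be the law of the outcomes of rounds $1,\dots,t$ when the protocol is run with $\yv\sim\mu_{\ell_u}$. Let $u_0,\dots,u_{L+1}=J$ be the path to the random leaf, and set
\[
\delta_t=\E\,\TV\big(\pi_{t+1}^J,\pi_{t+1}^{u_t}\big),\qquad0\le t\le L.
\]
Given the context, there are at most $S^N$ sequences $\tau$ of outcomes of rounds $1,\dots,t+1$. The first $t$ rounds of $\tau$ determine a string $\rho(\tau)$ of $t$ replies. The set of points $\yv$ that produce $\tau$ is a $\Phi_{\rho(\tau)}$-range. Writing total variation as a sum of positive parts, we obtain
\[
\TV\big(\pi_{t+1}^J,\pi_{t+1}^{u_t}\big)\le\pi_t^J\{u_t\text{ is bad for }\rho(\tau)\}+\sum_{\tau:\ u_t\text{ not bad for }\rho(\tau)}\dist_{\Phi_{\rho(\tau)}}(\ell_{u_t},\ell_J).
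\]
Given the context and $u_t$, the leaf $J$ is uniform below $u_t$. So the sum has expectation at most $S^N\sqrt\gamma\le1/(2B)$.

For $t=0$ the string $\rho$ is empty, and the first term has expectation at most $\sqrt\gamma$. Hence $\delta_0\le1/B$. For $t\ge1$, replace $\pi_t^J$ by $\pi_t^{u_{t-1}}$ in the first term, at an expected cost of at most $\delta_{t-1}$. The new law does not depend on which child $u_t$ is chosen. Averaging over that child and using \eqref{eq:bad},
\[
\delta_t\le\delta_{t-1}+\frac{tw+1}{B}+\frac1{2B}.
\]
Summing gives $\delta_L\le\big(1+\frac32L+\frac12L(L+1)w\big)/B\le4L^2w/B$.

Given the context and $u_L$, the answer $v_J$ is a uniform sign. A final sign drawn from $\pi_{L+1}^{u_L}$ is independent of it, and is correct with probability $1/2$. The true success probability is therefore at most $1/2+\delta_L$.
\end{proof}

\subsection{Handling the softmax}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
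Since $T^{1/L}\le2B$, the bound is trivial unless $LHm\le B$ and $p\le B$, which we assume. Padding with zeros, we also assume $R=d-1=n+1$. We simulate each layer by one round of a geometric protocol, with two points per head.

\emph{The two points.} Consider a head with $\tq\ne0$. Write $\tq=\lambda\hq$, where $1\le\lambda<2$ and $\|\hq\|_\infty$ is a power of two. The \emph{label} of $\tq$ consists of this power, the index of a coordinate that attains it, and the sign of that coordinate. If $\tq=0$, use a special label and $\hq=0$. There are $O(p)$ labels. The first point encodes the label as an integer on a coordinate axis, and the store reads it with a partition into slabs. The second point consists of the other $n$ coordinates of $\hq$.

Given the label, $\hq$ is an affine function of the second point. Put $\Theta=8p$. The store partitions $\R^n$ by the truth values of the at most $2s^2$ inequalities
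\[
\ip{\hq}{\tk_j-\tk_{j'}}\ge0,\qquad\ip{\hq}{\tk_j-\tk_{j'}}\ge-\Theta
\]
over pairs of cached keys. This gives at most $(2s^2+1)^n$ cells. As $p\le s$, both partitions are allowed for some $S=s^{O(1)}$ that depends only on $s$ and $d$.

The outcome determines a cached key $\tk_*$ of largest logit, and the set $A$ of indices with $\ip{\hq}{\tk_j-\tk_*}\ge-\Theta$. The gap $G_j=\ip{\tq}{\tk_j-\tk_*}$ lies in $[-2\Theta,0]$ for $j\in A$, and is below $-\Theta$ otherwise.

\emph{The reply.} Let $F$ be the Taylor polynomial of the exponential of degree $8\Theta$. The remainder formula gives
\begin{equation}\label{eq:taylor}
|F(G)-e^G|\le\frac{(2\Theta)^{8\Theta+1}}{(8\Theta+1)!}\le(e/4)^{8\Theta}\le e^{-\Theta}\qquad\text{for }-2\Theta\le G\le0.
\end{equation}
The store sends $\tk_*$ and the exact coefficients of
\[
\sum_{j\in A}F(G_j)\,\tv_j\qquad\text{and}\qquad\sum_{j\in A}F(G_j),
\]
viewed as $m+1$ polynomials in the $d-1$ coordinates of $\tq$. Each has $O(p^{d-1})$ coefficients. A coefficient has magnitude $2^{O(p^2)}$, and becomes an integer when multiplied by $(8\Theta)!\,2^{p(8\Theta+1)}$. So it takes $O(p^2)$ bits, and the reply for a whole layer has length
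\[
w=O(Hm\,p^{d+1}).
\]

\emph{The error.} Divide the numerator and denominator of the head by $e^{\ip{\tq}{\tk_*}}$, so that the denominator is at least $1$. The reader evaluates the polynomials and adds the extra pairs exactly. By \eqref{eq:taylor}, the error is at most $se^{-\Theta}$ in the denominator and $2^pse^{-\Theta}$ in each coordinate of the numerator. The true average has coordinates in $[-2^p,2^p]$, and $s\le2^p$. So each coordinate of the ratio is off by at most $4\cdot2^pse^{-8p}\le2^{-3p}$.

Use the same variables $\zeta$ in the decoder and in the simulation. As long as the two runs agree, a rounded coordinate differs with probability at most $2^{-2p}$. The results thus differ with probability at most $LHm\,2^{-2p}\le1/B$.

For each value of the variables $\zeta$, the simulation is a geometric protocol with $P=2H$. Take $\varepsilon=s^{-CLH}$, with $C$ large enough for Theorem~\ref{thm:protocol}. This choice does not depend on $m$, $p$ or the decoder, and \eqref{eq:bits} gives $b=O(L^2H\log s)$. The decoder succeeds with probability at most $\frac12+(4L^2w+1)/B$, which proves the theorem.
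\end{proof}

\subsection{Handling grouped query attention and other models}

Grouped query attention and caches shared across layers are special cases of Definition~\ref{def:decoder}. So are rotary embeddings applied to the $R$-dimensional keys. A per-token logit bias counts as one key coordinate.

For hard attention, the outcome determines the set of cached maximizers. The store sends one maximizing key, the number of maximizers and the sum of their values. The simulation is then exact, with or without rounding, and $p^{d+1}$ improves to $p$ in Theorem~\ref{thm:main}.

The case $d=3$ also has a consequence for data structures. \citet{chan} locate a point among $T$ disjoint segments with word-size coordinates in time $O(\log T/\log\log T)$ and linear space. The earlier cell-probe lower bounds that we know of come from predecessor search and are much smaller.

\begin{corollary}\label{cor:pl}
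Let $w=\lceil\log_2^3T\rceil$. Consider planar point location among at most $T$ disjoint segments that span a vertical slab and have $w$-bit integer coordinates. Every data structure with polynomially many cells of $w$ bits, and error probability at most $1/3$, needs $\Omega(\log T/\log\log T)$ probes.
\end{corollary}

\begin{proof}
Let the structure have $s$ cells and make $L\le c\log T/\log\log T$ probes, for a small constant $c$. With its random bits fixed, it is a geometric protocol with $n=1$, $P=1$ and $S=s$, in which the point is an address. Take $B=32L^2w$, so that $2B^L\le T$ for large $T$. Take $\varepsilon=(Bs^{L+1})^{-C}$ as in Theorem~\ref{thm:protocol}.

Use as segments the graphs of $\frac12(\ell_i+\ell_{i+1})$, scaled by $Z$, with endpoints rounded down. The query point is $\lfloor Z\yv\rfloor$. Coordinates have $O(L^2\log(sB))\le w$ bits. Before rounding, all vertical gaps are at least $Z\Delta>3$ and all slopes lie in $[0,1]$, so rounding preserves the vertical order. The location of the query therefore determines $J$ and $v_J$. Theorem~\ref{thm:protocol} bounds the success probability by $\frac12+\frac18<\frac23$, a contradiction.
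\end{proof}

\section{Conclusion}

We determined the worst-case cost of replacing an attention head by heads with shorter keys. With $L$ layers and a cache of polynomial length, the value width must grow like $T^{1/L}$, whether one dimension is removed or all but two. A guarantee on the outputs of a low-rank method must therefore rest on properties of the data, even when the whole network is retrained.

The result has limits. It is asymptotic in $T$ for fixed $d$, and makes no claim about natural text. For fixed $L$ and $H$, the hard instances have logits polynomial in $T$. Large logits are needed in fixed dimension: if they are bounded by $\varrho$, a Taylor expansion describes the head to constant accuracy with $O((1+\varrho)^d)$ numbers. The bound does not cover quantization, or methods that rebuild keys of full rank before taking inner products. Finally, the bit length of our instances grows linearly with the number of heads, and we do not know whether this is necessary.

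\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
\emph{Table lookup.} Consider a table of $s$ vectors with integer entries in $[-2^b,2^b]$. Give entry $j$ the key $(2j,-j^2)$. The query $(\lambda a,\lambda)$ produces the logits $\lambda a^2-\lambda(a-j)^2$. For a suitable integer $\lambda=O(b+\log s)$, the average is within $1/4$ of entry $a$ in each coordinate. Hence one head of key dimension $2$ and precision $O(b+\log s)$ reads any chosen entry exactly.

\emph{Settling keys.} Put $B=\lceil T^{1/L}\rceil\ge2$ and $\Theta=8b$. Given vectors $\kv_*,\qv_0,\dots,\qv_d$, call a key $\kv$ \emph{far} if $\ip{\qv_i}{\kv-\kv_*}\le-\Theta$ for all $i$. Call it \emph{near} if it is not far and $-\Theta\le\ip{\qv_i}{\kv-\kv_*}\le0$ for all $i$. Otherwise call it \emph{unsettled}.

The unsettled keys are cut out by a Boolean combination of $O(d)$ halfspaces, so these sets have VC dimension $O(1)$. By the $\varepsilon$-net theorem \citep{hw}, every nonempty list $A$ of keys has a nonempty sublist of size $O(B\log B)$, its \emph{net}, that meets each such set containing more than $|A|/B$ members of $A$.

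The decoder maintains a list $A$ implicitly, starting with all keys. In each layer before the last, it reads the net of $A$ and finds the net key $\kv_*$ of largest logit. Consider the polytope of all $\qv'\in[-2^b,2^b]^d$ such that, for each net key $\kv$,
\[
\ip{\qv'}{\kv-\kv_*}\in\begin{cases}[-\Theta,0]&\text{if }\ip{\qv}{\kv-\kv_*}\ge-\Theta,\\(-\infty,-\Theta]&\text{otherwise.}\end{cases}
\]
It contains $\qv$. By Carath\'eodory's theorem, $\qv$ is a convex combination of vertices $\qv_0,\dots,\qv_d$ of this polytope. No net key is unsettled for these vectors, so at most $|A|/B$ members of $A$ are. They form the next list. If $A$ becomes empty, no further search is needed.

\emph{The tables.} Each vertex is named by $d$ of $O(B\log B)$ hyperplanes. So $(\kv_*,\qv_0,\dots,\qv_d)$ has one of $B^{O(1)}$ names. The table of a layer is indexed by the names chosen in earlier layers, and has $B^{O(L)}=T^{O(1)}$ entries. Together with the context, an index determines the current list and the near keys of the preceding step.

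An entry holds the net of the current list. In the last layer it holds the whole list with its values instead, and that list has at most $T/B^{L-1}\le B$ members. After the first layer, an entry also holds the two polynomials in $\qv$
\[
\sum_{j\text{ near}}F(\ip{\qv}{\kv_j-\kv_*})\,v_j\qquad\text{and}\qquad\sum_{j\text{ near}}F(\ip{\qv}{\kv_j-\kv_*})
\]
for the preceding step, with $F$ as in \eqref{eq:taylor}. They have $O(b^d)$ coefficients of $O(b^2)$ bits, which fit in $O(b^{d+1})$ integers of $b$ bits. This gives the stated value width.

\emph{The error.} Every key is dropped as far, expanded as near, or read in the last layer. By convexity, the inequalities that define far and near keys also hold at $\qv$. Let $E=\max_je^{\ip{\qv}{\kv_j}}$. After multiplying each polynomial by its factor $e^{\ip{\qv}{\kv_*}}\le E$, the decoder has accounted for every term $e^{\ip{\qv}{\kv_j}}$ within $e^{-\Theta}E$. The true denominator is at least $E$, so the error in $\mathrm{Att}(\qv)$ is at most $4Te^{-8b}\le2^{-b}$.
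\end{proof}

\end{document}
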